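# Discretising diffusions conditioned on a terminal bearing: wrong limits and sharp lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Meulen's particle filter for exact bearings moves its particles by the Euler scheme for a guided process. We study this scheme, for almost every bearing, for chains of $k$ integrators with additive noise and a bounded, continuous, locally Lipschitz nonlinearity. On uniform and power-graded grids, the terminal state and the weight converge in probability if $k=2$. If $k=3$, as in the Singer and constant-turn models, the limit is wrong: the terminal acceleration across the ray is multiplied by a constant $\lambda\ge6$ that depends only on the grading. If $k\ge4$, the scheme diverges. For iterated integrals of Brownian motion we prove a lower bound on every deterministic grid with $M$ steps. For the worse of two fixed initial states, the strong error is at least of order $(\log M)^2/M$ if $k=3$, and $M^{-1/(2k-5)}$ if $k\ge4$. Both rates are attained. If the linear drift is instead integrated by a Taylor polynomial of degree $n$, the scheme converges to the right limit on power grids if and only if $n\ge k-1$.

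2020 Mathematics Subject Classification: Primary 65C30. Secondary 60J60; 62M20.

## 1. Introduction

A tracking model describes the position $X_t\in\mathbb R^p$, $p\ge2$, of a target together with some of its derivatives. We consider a state $Z=(Z^{(1)},\dots,Z^{(k)})$ with $k\ge2$ blocks in $\mathbb R^p$ and $Z^{(1)}=X$, which solves
$$
dZ_t=BZ_t\,dt+qf(t,Z_t)\,dt+q\,dW_t,\qquad Z_0=z_0 .
$$
Here $B=\hat B\otimes I_p$ and $q=e_k\otimes I_p$, with
$$
\hat B=N+e_kb^\top,\qquad N=\sum_{l<k}e_le_{l+1}^\top,\qquad b\in\mathbb R^k .
$$
These are the chains of integrators of [9, Section 4]. Of the four examples listed there, the nearly-constant-velocity model has $k=2$. The Singer, nearly-constant-acceleration and constant-turn models have $k=3$.

Suppose that the bearing $u=X_T/\|X_T\|$ is observed without noise. Let $g(t,z)$ be its density given $Z_t=z$ in the model with $f\equiv0$, and put $\Gamma=q^\top\nabla_z\log g$. Van der Meulen [9] shows that the guided process and weight
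$$
dZ^\circ_t=BZ^\circ_t\,dt+q(f+\Gamma)(t,Z^\circ_t)\,dt+q\,dW_t,\qquad
\log\Psi=\int_0^T(f^\top\Gamma)(t,Z^\circ_t)\,dt \tag{1}
$$
give a weighted sample from the conditioned process. His particle filter [9, Algorithm 1] computes them by the Euler scheme and a left-point sum. Since $\Gamma$ is singular at $T$, standard convergence theorems do not apply. We show that the Euler step is justified for $k=2$, and we determine how much is lost for larger $k$.

### 1.1. Approach

Let $0=t_0<\dots<t_M=T$ be a deterministic grid, with steps $\delta_j=t_{j+1}-t_j$ and increments $\Delta W_j=W_{t_{j+1}}-W_{t_j}$. For $n\in\{1,2,\dots,\infty\}$ put $E_n(A)=\sum_{i=0}^nA^i/i!$. The *scheme of degree $n$* starts at $\hat Z_0=z_0$ and is given by
$$
\begin{aligned}
\hat Z_{j+1}&=E_n(\delta_jB)\hat Z_j+q\big[\delta_j(f+\Gamma)(t_j,\hat Z_j)+\Delta W_j\big],\\
\log\hat\Psi&=\sum_{j<M}\delta_j(f^\top\Gamma)(t_j,\hat Z_j).
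\end{aligned}\tag{2}
$$
Degree $1$ is the procedure GuidedProp of [9]. Degree $\infty$ uses the exact flow of the linear drift.

Truncating the exponential makes a small error in the predicted terminal position. The guiding term treats this error as a miss and corrects it with a gain of order $(T-t)^{-k}$. We find coordinates in which this feedback is, to leading order, a linear recursion with nonnegative coefficients, whatever the step sizes. Its errors therefore cannot cancel.

We first treat the power grids $t_j=T(1-(1-j/M)^\gamma)$, $\gamma\ge1$, for bounded, continuous, locally Lipschitz $f$. The scheme is consistent if $k\le n+1$, has a wrong limit if $k=n+2$, and diverges if $k\ge n+3$ (Theorem 4.1). For the Euler scheme with $k=3$, the terminal acceleration across the ray is multiplied by about $17$ on the uniform grid. On the quadratic grid the factor is about $2700$. The terminal position and velocity converge correctly, so checking that the paths end near the ray does not reveal the error.

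For $b=0$ and $f\equiv0$ we then bound the error from below on every grid, for the worse of two initial states (Theorem 5.1). For the Euler scheme this bound is sharp for all $k\ge3$ (Corollary 6.1). Convergence requires the last step to be much *longer* than the one before it.

The continuous-time theorems of [9] are not affected. Neither are its experiments, which have $k=2$ and use another scheme. We make no claim about implicit schemes or about grids that depend on the path.

### 1.2. Related work

Guided proposals were introduced in [8], building on [3], and extended to hypo-elliptic diffusions in [1]. The absolute continuity theorems in these papers and in [9] concern continuous time. The numerical difficulty caused by the singular drift is discussed in [10], where it is addressed by a time change and a rescaling. For elliptic equations, [7] constructs proposals whose weights remain bounded after discretisation.

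It is known in statistics that the smooth components of a hypo-elliptic diffusion need higher-order drift terms, since estimators may otherwise be biased. See [6] and, for three layers, [4]. Similar Taylor corrections are used for homogeneous differentiators [5]. The remedy of raising $n$ is therefore not new. Loss of order at a singular point of an ordinary differential equation is also classical [2].

To our knowledge, the wrong limit, the divergence rate and the optimal rates over all grids are new. The coordinate $s$ below and the driftless combination in Section 5 extend those used for $k=2$ in the proof of [9, Theorem 5.1].

### 1.3. Outline

Section 2 shows the mechanism in an example. Section 3 describes the guiding term and one step of the scheme. Power grids are treated in Section 4, the lower bound in Section 5 and the upper bound in Section 6. Section 7 returns to the filter. Three proofs are deferred to the appendix.

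### 1.4. Notation

We write $\tau=T-t$, $\tau_j=T-t_j$ and $\rho_j=\delta_j/\tau_j$. The last step is $\varepsilon=\delta_{M-1}$. The projection across the ray is $\Pi=I_p-uu^\top$, and it acts on each block of $z$.

Matrices and vectors indexed by blocks act blockwise, so that $b^\top z=\sum_lb_lz^{(l)}$. Constants $c,C>0$ do not depend on $M$ or $j$. The same holds for $C_\omega$, which is random and almost surely finite. Empty sums are zero.

## 2. Motivation: the nearly-constant-acceleration model

Take $k=3$, $b=0$ and $f\equiv0$. Let $(x,v,a)$ be the position, velocity and acceleration in one direction across the ray. The predicted terminal position is $m=x+\tau v+\tau^2a/2$, and the guiding term is $-10m/\tau^3$. Without noise, an Euler step reads
$$
x'=x+\delta v,\qquad v'=v+\delta a,\qquad a'=a-10\,\delta m/\tau^3 ,
$$
so that
$$
m'=m+\tfrac12(\tau-\delta)^2(a'-a)-\tfrac12\delta^2a .
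$$
Suppose that $m=0$ when two steps of length $\delta$ remain. The exact solution needs no guiding and keeps its acceleration $a$. The first Euler step also keeps $a$, but it produces $m'=-\delta^2a/2$. The second step then gives the acceleration
$$
a-10m'/\delta^2=6a .
$$
The factor $6$ does not depend on $\delta$.

## 3. The guided process near the terminal time

**Assumption 3.1.** The function $f\colon[0,T]\times\mathbb R^{kp}\to\mathbb R^p$ is bounded, continuous, and locally Lipschitz in $z$, uniformly in $t$.

This assumption is in force throughout. By Theorems 6.1 and 6.2 of [9], the following holds for almost every $u$. Equation (1) has a unique strong solution on $[0,T)$, which extends continuously to $T$ with $X^\circ_T\in\{Ru:R>0\}$. Its law is equivalent to the conditional law, given the bearing $u$, of the model with $f\equiv0$, and equals it if $f\equiv0$. The improper integral in (1) converges almost surely. We fix such a $u$.

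Put $\hat c(\tau)^\top=e_1^\top e^{\tau\hat B}$, and let
$$
m=\hat c(\tau)^\top z,\qquad \mu=u^\top m,\qquad \sigma^2=\int_0^\tau\hat c_k(r)^2\,dr,\qquad
\mathcal M_i=\int_0^\infty R^i\varphi(R;\mu,\sigma^2)\,dR,
$$
where $\varphi$ is the normal density. By Corollary 3.1 and Lemma 4.1 of [9], $\sigma>0$ for $t<T$, and
$$
g=(2\pi\sigma^2)^{(1-p)/2}e^{-\|\Pi m\|^2/(2\sigma^2)}\mathcal M_{p-1},\qquad
\Gamma=\hat c_k(\tau)\Big[(p-1)\frac{\mathcal M_{p-2}}{\mathcal M_{p-1}}\,u-\frac{\Pi m}{\sigma^2}\Big]. \tag{3}
$$

**Definition 3.1.** The *scaled miss* is
$$
s(t,z)=\frac{(k-1)!}{\tau^{k-1}}\sum_{l=1}^k\frac{\tau^{l-1}}{(l-1)!}\,\Pi z^{(l)},\qquad s_t=s(t,Z_t^\circ).
$$

**Lemma 3.1.** *There are smooth functions $\alpha\colon[0,T]\to\mathbb R$ and $\beta\colon[0,T]\to\mathbb R^k$, which vanish if $b=0$, such that*
$$
\Pi\Gamma=-(2k-1)\,s/\tau+\alpha(\tau)s+\beta(\tau)^\top\Pi z. \tag{4}
$$
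*If $\mu>0$, then $|u^\top\Gamma|\le C/\mu$. The function $u^\top\Gamma$ extends smoothly to*
$$
\mathcal O=\{(t,z)\in[0,T]\times\mathbb R^{kp}: t<T\text{ or }u^\top z^{(1)}>0\}.
$$

Define $F(t,s,z)=f+b^\top z+\alpha s+\beta^\top\Pi z+uu^\top\Gamma$. Differentiating Definition 3.1 gives $ds_t=(k-1)s_t\,dt/\tau+\Pi\,dZ_t^{\circ(k)}$. Hence
$$
dZ^\circ_t=\big(NZ^\circ_t+q[-(2k-1)s_t/\tau+F]\big)dt+q\,dW_t,\qquad
ds_t=(-ks_t/\tau+\Pi F)\,dt+\Pi\,dW_t . \tag{5}
$$

**Lemma 3.2.** *Almost surely $s_t\to0$ as $t\uparrow T$. Moreover $\|s_t\|\le C_\omega\tau+\|\zeta_t\|$ for a process $\zeta$ with $\mathbb E\|\zeta_t\|^2\le C\tau$.*

Both lemmas are proved in the appendix. To describe one step of the scheme, put
$$
\theta(\rho)=1-(2k-1)\rho(1-\rho)^{k-1},\qquad
\pi_l(\rho)=(k-1)!\sum_{i=n+1}^{l-1}\frac{\rho^i(1-\rho)^{l-1-i}}{i!\,(l-1-i)!}\quad(n+2\le l\le k).
$$

**Lemma 3.3.**

(i) *Let $\rho=\delta/\tau<1$, $v\in\mathbb R^p$ and $z'=E_n(\delta N)z+qv$. Then*
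$$
s(t+\delta,z')=(1-\rho)^{1-k}\Big[s(t,z)-\sum_{l=n+2}^k\pi_l(\rho)\,\tau^{l-k}\,\Pi z^{(l)}\Big]+\Pi v. \tag{6}
$$

(ii) *Row $l$ of $E_n(\delta\hat B)-E_n(\delta N)-\delta e_kb^\top$ is $O(\delta^{\max(2,k-l+1)})$.*

(iii) *On $[0,1]$ we have $\theta>0$ and $0\le\pi_l(\rho)\le C\rho^{n+1}$. If $k\ge n+2$, then $\pi_{n+2}(\rho)\ge\rho^{n+1}$.*

*Proof.* We have $s(t,z)=(k-1)!\,\tau^{1-k}e_1^\top e^{\tau N}\Pi z$. Inserting $E_n(\delta N)=e^{\delta N}-\sum_{i>n}\delta^iN^i/i!$ gives (i).

For (ii), the terms of order $0$ and $1$ cancel, and $e_l^\top\hat B^i=e_l^\top N^i$ for $i\le k-l$.

For (iii), $\rho(1-\rho)^{k-1}\le k^{-1}(1-1/k)^{k-1}\le1/(2k)$. The bounds on $\pi_l$ follow from its definition. $\square$

## 4. Power grids

In this section $\tau_j=T(1-j/M)^\gamma$ with $\gamma\ge1$. When $i$ steps remain, the ratio $\rho_{M-i}$ equals
$$
\varrho_i=1-(1-1/i)^\gamma\le\gamma/i ,
$$
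which does not depend on $M$. Note that $\varrho_1=1$ and that $\varrho_i\le1-2^{-\gamma}$ for $i\ge2$.

### 4.1. The amplification factor

Put $\kappa=\min(k,n+2)$. For $\rho<1$, define the matrix $G(\rho)$ acting on $y=(y^{(0)},\dots,y^{(k)})$ by
$$
\begin{aligned}
(Gy)^{(0)}&=(1-\rho)^{1-\kappa}\Big[\theta(\rho)y^{(0)}+\sum_{l=n+2}^k\pi_l(\rho)y^{(l)}\Big],\\
(Gy)^{(l)}&=y^{(l)},&&1\le l<\kappa,\\
(Gy)^{(l)}&=(1-\rho)^{l-\kappa}\Big[\sum_{i=0}^{\min(n,k-l)}\frac{\rho^i}{i!}y^{(l+i)}+\mathbf 1_{\{l=k\}}(2k-1)\rho\,y^{(0)}\Big],&&\kappa\le l\le k .
\end{aligned}
$$
Define $G(1)$ by the same formulas, with row $0$ set to zero and the factors $(1-\rho)^{l-\kappa}$ omitted. By Lemma 3.3(iii), all entries of $G(\rho)$ are nonnegative.

**Lemma 4.1.** *There is a norm on $\mathbb R^{k+1}$ in which $\|G(\varrho_i)\|\le1+C\varrho_i^2$ for all $i\ge1$. For $i\ge0$ the limit*
$$
\omega_i=\lim_{I\to\infty}G(\varrho_{i+1})\cdots G(\varrho_I)\,e_\kappa
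$$
*exists. Put $\lambda_i=\omega_i^{(k)}$ and $\lambda=\lambda_0$. If $k\le n+1$, then $\omega_i=e_k$ for all $i$. If $k\ge n+2$, then*
$$
\lambda\ge\mathbf 1_{\{k=n+2\}}+(2k-1)(2^\gamma-1)^{n+1}. \tag{7}
$$
*If $k\le n+2$, then $\lambda_{i-1}-\lambda_i=(2k-1)\varrho_i\omega_i^{(0)}\ge0$ and $\lambda_i\to1$.*

*Proof.* On $[0,1-2^{-\gamma}]$ we have $G(\rho)=e^{\rho H}+O(\rho^2)$, where $H=G'(0)$. The rows and columns $1,\dots,\kappa-1$ of $H$ vanish. In the order $\kappa,\dots,k,0$, the remaining block is triangular, with the distinct diagonal entries
$$
0,\,-1,\,\dots,\,-(k-\kappa),\,-(2k-\kappa).
$$
So $H$ is diagonalisable, and $\|e^{\rho H}\|\le1$ in the maximum norm of an eigenbasis. This gives the first claim, after enlarging $C$ to cover $G(1)$. Since $\sum_i\varrho_i^2<\infty$, all products of consecutive matrices $G(\varrho_i)$ are uniformly bounded.

Next, $G(\rho)e_\kappa=e_\kappa+a(\rho)e_0$. Here $a(\rho)=0$ if $k\le n+1$ or $\rho=1$, and $a(\rho)=(1-\rho)^{-n-1}\pi_{n+2}(\rho)$ otherwise. Telescoping gives
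$$
\omega_i=e_\kappa+\sum_{I>i}a(\varrho_I)\,G(\varrho_{i+1})\cdots G(\varrho_{I-1})\,e_0 .
$$
The terms are nonnegative and $O(I^{-2})$. Thus the limit exists, and $\omega_i\to e_\kappa$. Keeping only the term $I=2$ for $i=0$ gives (7). The formula for $\lambda_{i-1}-\lambda_i$ is row $k$ of $\omega_{i-1}=G(\varrho_i)\omega_i$. $\square$

The constant $\lambda$ depends only on $k$, $n$ and $\gamma$.

**Example 4.1.** For $n=1$, $k=3$ and $\rho<1$, the matrix $G(\rho)$ acts on $(y^{(0)},y^{(3)})$ as
$$
\begin{pmatrix}(1-\rho)^{-2}-5\rho&\rho^2(1-\rho)^{-2}\\5\rho&1\end{pmatrix}.
$$
By (7), $\lambda\ge6$ for $\gamma=1$. For $\gamma=2$, the grading used in [9], it gives $\lambda\ge46$. Iterating the recursion numerically gives $\lambda\approx16.8$ and $\lambda\approx2.7\times10^3$ respectively. No proof below uses these approximate values.

### 4.2. The limit of the scheme

**Theorem 4.1.** *Under Assumption 3.1, let $A=\Pi Z_T^{\circ(\kappa)}$. Then $A\ne0$ almost surely. On the power grids, the following limits hold in probability as $M\to\infty$.*

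(i) *If $k\le n+1$, then $\hat Z_M\to Z_T^\circ$ and $\hat\Psi\to\Psi$.*

(ii) *If $k=n+2$, then $\hat Z_M\to Z_T^\circ+(\lambda-1)qA$, and*
$$
\log\hat\Psi\to\log\Psi+\sum_{i\ge1}(\lambda_{i-1}-\lambda_i)\,f\big(T,Z_T^\circ+(\lambda_i-1)qA\big)^\top A .
$$

(iii) *If $k\ge n+3$, then $(TM^{-\gamma})^{k-n-2}\,\Pi\hat Z_M^{(k)}\to\lambda A$. In particular $\|\hat Z_M\|\to\infty$.*

*In all three cases, $\hat Z_M^{(l)}\to Z_T^{\circ(l)}$ for $l<\kappa$.*

*Proof.* The matrix $[e_k,\hat Be_k,\dots,\hat B^{k-1}e_k]$ has full rank. So for $f\equiv0$, the unconditioned $Z_T$ is a nondegenerate Gaussian vector, and $Z_T^{(\kappa)}$ has a density given $X_T$. By the equivalence of laws recalled in Section 3, $A\neq0$ almost surely.

*Step 1: away from $T$.* Fix $\eta\in(0,T)$, and let $j_0$ be the first index with $\tau_{j_0}\le\eta$. The constants below do not depend on $\eta$.

On $[0,T-\eta/2]$, the process $Z^\circ-qW$ solves an ordinary differential equation whose right-hand side is continuous and locally Lipschitz. Since $E_n(\delta B)=I+\delta B+O(\delta^2)$, the usual convergence theorem for Euler's method applies path by path. Almost surely,
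$$
\max_{j\le j_0}\|\hat Z_j-Z^\circ_{t_j}\|\to0,\qquad
\sum_{j<j_0}\delta_j(f^\top\Gamma)(t_j,\hat Z_j)\to\int_0^{T-\eta}(f^\top\Gamma)(t,Z_t^\circ)\,dt. \tag{8}
$$

*Step 2: the radial part.* Let $x_j=(u^\top\hat Z_j^{(l)})_{l\le k}$ and $R=u^\top X_T^\circ>0$. As long as $\hat c(\tau_j)^\top x_j\ge R/2$, Lemma 3.1 bounds $|u^\top\Gamma|$ by $C/R$. Up to and including the first index $j\ge j_0$ at which this fails, the discrete Gronwall inequality gives
$$
\|x_j-x_{j_0}\|\le C\eta\,(1+\|x_{j_0}\|+1/R)+C\sup_{T-\eta\le t\le T}\|W_t-W_T\| .
$$
Recall that $\hat c(0)=e_1$ and that $Z^\circ$ is continuous at $T$. By (8), almost surely there is no such index if $\eta$ is small and $M$ is then large. Hence $x_{M-i}\to(u^\top Z_T^{\circ(l)})_{l\le k}$ for every fixed $i\ge0$. For such $\eta$ and $M$, the radial guiding term contributes at most $C\eta/R$ to $\log\hat\Psi$ from $j_0$ onwards.

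*Step 3: the angular part.* For $j<M$ define
$$
y_j^{(0)}=-\tau_j^{k-\kappa}s(t_j,\hat Z_j),\qquad y_j^{(l)}=\tau_j^{(l-\kappa)_+}\Pi\hat Z_j^{(l)}\quad(1\le l\le k).
$$
Put $y_M^{(0)}=0$ and $y_M^{(l)}=\varepsilon^{(l-\kappa)_+}\Pi\hat Z_M^{(l)}$. We claim that
$$
y_{j+1}=(G(\rho_j)+R_j)\,y_j+h_j\otimes\Pi\big(\delta_jf(t_j,\hat Z_j)+\Delta W_j\big), \tag{9}
$$
with deterministic $R_j$ and $h_j$ satisfying $\|R_j\|\le C\delta_j$ and $\|h_j\|\le C$. Substituting (4) and (6) in (2) gives $G(\rho_j)y_j$, the last term of (9), and two kinds of remainder.

- In a block $l<\kappa$ there are the terms $\delta_j^i\Pi\hat Z_j^{(l+i)}/i!$ with $i\ge1$. They are $O(\delta_j\|y_j\|)$, because $(l+i-\kappa)_+\le i-1$.
- There are the terms involving $\alpha$, $\beta$ and $b$. We have $\|s(t_j,\hat Z_j)\|+\|\Pi\hat Z_j\|\le C\tau_j^{\kappa-k}\|y_j\|$. By Lemma 3.3(ii), these terms change $\Pi\hat Z_{j+1}^{(l)}$ by at most $C\delta_j\tau_j^{\kappa-l}\|y_j\|$. That block enters $y_{j+1}$ with coefficients $O(\tau_j^{l-\kappa})$, since $\tau_{j+1}\ge2^{-\gamma}\tau_j$ for $j\le M-2$.

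This proves (9).

By Lemma 4.1, products of consecutive matrices $G(\rho_j)+R_j$ are uniformly bounded. For indices $j\ge j_0$, they differ from the corresponding products of the $G(\rho_j)$ by $O(\eta)$. Since $f$ is bounded and the noise has deterministic coefficients, for $j_0\le j\le M$ we get
$$
\mathbb E\big[\|y_j-G(\rho_{j-1})\cdots G(\rho_{j_0})y_{j_0}\|\,\big|\,\mathcal F_{t_{j_0}}\big]\le C\sqrt\eta\,(1+\|y_{j_0}\|), \tag{10}
$$
where $(\mathcal F_t)$ is the filtration of $W$.

Let $M\to\infty$ and then $\eta\to0$. By (8) and Lemma 3.2, $y_{j_0}$ tends to $\sum_{l=1}^\kappa e_l\otimes\Pi Z_T^{\circ(l)}$. Hence, for each fixed $i\ge0$,
$$
y_{M-i}\to\sum_{l=1}^{\kappa-1}e_l\otimes\Pi Z_T^{\circ(l)}+\omega_i\otimes A\qquad\text{in probability}. \tag{11}
$$
The case $i=0$, together with Step 2, proves all claims about $\hat Z_M$.

*Step 4: the weight.* Let $k\le n+2$, so that $\kappa=k$. By (4),
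$$
\delta_j\Pi\Gamma(t_j,\hat Z_j)=(2k-1)\rho_jy_j^{(0)}+O(\delta_j\|y_j\|).
$$
By (10), the sum of the remainders over $j\ge j_0$ has conditional mean at most $C\eta(1+\|y_{j_0}\|)$.

Fix an integer $I\ge k\gamma$. For $j_0\le j<M-I$ we have $k\rho_j\le1$, and row $0$ of (9) reads
$$
y_{j+1}^{(0)}=(1-k\rho_j)y_j^{(0)}-\Pi\Delta W_j+O\big((\rho_j^2+\delta_j)(1+\|y_j\|)\big).
$$
Write $y_j^{(0)}=\phi_j+\chi_j$, where $\phi_{j_0}=0$ and $\phi_{j+1}=(1-k\rho_j)\phi_j-\Pi\Delta W_j$. Since $(1-k\rho_j)^2\tau_j+\delta_j\le\tau_{j+1}$, induction gives $\mathbb E\|\phi_j\|^2\le p\tau_j$. Therefore $\sum_j\rho_j\mathbb E\|\phi_j\|\le2\sqrt{p\eta}$. For the other part,
$$
k\rho_j\|\chi_j\|\le\|\chi_j\|-\|\chi_{j+1}\|+C(\rho_j^2+\delta_j)(1+\|y_j\|).
$$
Summing over $j$ and using (10), we obtain
$$
\mathbb E\Big[\sum_{j_0\le j<M-I}\rho_j\|y_j^{(0)}\|\,\Big|\,\mathcal F_{t_{j_0}}\Big]
\le\|y_{j_0}^{(0)}\|+C(1+\|y_{j_0}\|)\big(\sqrt\eta+1/I\big).
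$$
The right-hand side vanishes when $M\to\infty$, then $\eta\to0$, and then $I\to\infty$.

By (11), Step 2 and Lemma 4.1, the last $I$ terms of $\log\hat\Psi$ converge to the first $I$ terms of the series in (ii). That series converges absolutely, and it is zero if $k\le n+1$. Together with (8), this proves the claims about $\hat\Psi$. $\square$

## 5. A lower bound for every grid

One might hope that a better grid removes the problem. For $k\ge n+2$ define the *defect* of a grid by
$$
D=\sum_{j=0}^{M-2}\frac{\delta_j^{\,n+1}}{\tau_{j+1}^{\,k-1}} ,
$$
and put $D=0$ for $k\le n+1$.

Let $k\ge n+2$, and fix a unit vector $e\perp u$. Let $w\in\mathbb R^{kp}$ be the state at time $0$ of the polynomial path $t\mapsto(t-T)^{n+1}e/(n+1)!$. This vector does not depend on the grid.

**Theorem 5.1.** *Let $b=0$, $f\equiv0$ and $k\ge n+2$. Write $\mathcal E(z_0)=e^\top(\hat Z_M^{(k)}-Z_T^{\circ(k)})$ for the error from the initial state $z_0$. On every deterministic grid, $\mathcal E(z_0)$ is Gaussian with variance at least $\varepsilon$, and*
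$$
\mathbb E\,\mathcal E(z_0+w)-\mathbb E\,\mathcal E(z_0)\ge D. \tag{12}
$$
*Consequently, from at least one of the two initial states,*
$$
\mathbb P\big(\|\hat Z_M-Z_T^\circ\|\ge\tfrac12(D+\sqrt\varepsilon)\big)\ge0.3 .
$$
*Every grid with at most $M\ge2$ steps satisfies $D+\sqrt\varepsilon\ge c\,r_M$, where $c=c(k,n,T)>0$ and*
$$
r_M=\begin{cases}M^{-n}(\log M)^{n+1},&k=n+2,\\ M^{-n/(2k-2n-3)},&k\ge n+3 .\end{cases}
$$

*Proof.* *Step 1: the variance.* Here $\Pi F=0$, so the angular parts of (1) and (2) are closed linear systems. By (5),
$$
d\Big(\Pi Z_t^{\circ(k)}-\frac{2k-1}{k}s_t\Big)=-\frac{k-1}{k}\,\Pi\,dW_t .
$$
Since $s_t\to0$, the variable $e^\top Z_T^{\circ(k)}$ equals a constant minus $\frac{k-1}k e^\top W_T$. In $e^\top\hat Z_M^{(k)}$, the last increment has coefficient $+1$. So $\mathcal E(z_0)$ is the sum of $\frac{2k-1}ke^\top\Delta W_{M-1}$ and an independent Gaussian variable.

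*Step 2: the mean.* The polynomial path has degree at most $k-1$ and vanishes at $T$, so $s=0$ along it. Adding $w$ to $z_0$ therefore adds this path to $Z^\circ$. The last block of this path is constant in time.

The change in $\hat Z_j$ is deterministic and has the form $x_j\otimes e$ with $x_j\in\mathbb R^k$. Put $S_j=-e^\top s(t_j,x_j\otimes e)$. Then
$$
x_{j+1}=E_n(\delta_jN)x_j+e_kv_j,\qquad v_j=(2k-1)\rho_jS_j ,
$$
and the left-hand side of (12) equals $\sum_{j<M}v_j$.

Initially $S_0=0$, $x_0^{(n+2)}=1$, and $x_0^{(l)}=0$ for $l>n+2$. By (6), for $j\le M-2$,
$$
S_{j+1}=(1-\rho_j)^{1-k}\Big[\theta(\rho_j)S_j+\sum_{l=n+2}^k\pi_l(\rho_j)\tau_j^{l-k}x_j^{(l)}\Big].
$$
All coefficients are nonnegative. By induction, $S_j\ge0$, $x_j^{(n+2)}\ge1$, and $x_j^{(l)}\ge0$ for $l>n+2$. Using the definition of $\theta$ and the bound $\pi_{n+2}(\rho)\ge\rho^{n+1}$, we get
$$
S_{j+1}\ge S_j-v_j+\delta_j^{n+1}/\tau_{j+1}^{k-1}.
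$$
Summing gives $D\le S_{M-1}+\sum_{j\le M-2}v_j$. Since $v_{M-1}=(2k-1)S_{M-1}\ge S_{M-1}$, this proves (12).

One of the two means thus has absolute value at least $D/2$. A standard normal variable exceeds $1/2$ with probability greater than $0.3$, which gives the probability bound.

*Step 3: optimising the grid.* Put $\nu=(k-1)/(n+1)$ and $L=\int_\varepsilon^T\tau^{-\nu}d\tau$. By Hölder's inequality,
$$
L\le\sum_{j\le M-2}\delta_j\tau_{j+1}^{-\nu}\le D^{1/(n+1)}M^{n/(n+1)},\qquad\text{so}\qquad D\ge M^{-n}L^{n+1}.
$$
If $k=n+2$, then $L=\log(T/\varepsilon)$. Either $\sqrt\varepsilon\ge\sqrt T M^{-n/2}\ge c\,r_M$, or $L\ge n\log M$ and $D\ge r_M$.

If $k\ge n+3$, then either $\varepsilon\ge Tr_M^2/2$, or $\varepsilon<Tr_M^2/2\le T/2$. In the second case,
$$
D\ge cM^{-n}\varepsilon^{-(k-n-2)}\ge cM^{-n}r_M^{-2(k-n-2)}=c\,r_M.\qquad\square
$$

**Remark 5.1.** If the last step is at most $K$ times the preceding one, then $D\ge K^{-n-1}\varepsilon^{n+2-k}$. In particular, consider the Euler scheme for the nearly-constant-acceleration model. On every grid with nonincreasing steps and $M\ge2$, the terminal acceleration has bias at least $1/2$ from one of the two initial states.

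## 6. Attaining the lower bound

In this section, sums and maxima involving $\rho_j$ run over $j\le M-2$.

**Theorem 6.1.** *Let $b$ be arbitrary, and let $f$ be bounded and $C^2$ on $[0,T]\times\mathbb R^{kp}$. Consider a sequence of grids along which $\max_j\rho_j$ stays bounded away from $1$, the sum $\sum_j\rho_j^2$ stays bounded, and*
$$
\Delta:=D+\sqrt\varepsilon+\sum_j\rho_j^2\sqrt{\tau_j}+\Big(\sum_j\rho_j^2\delta_j\Big)^{1/2}\to0 .
$$
*Then $\max_{j\le M}\|\hat Z_j-Z^\circ_{t_j}\|=O_{\mathbb P}(\Delta)$.*

The proof is in the appendix.

**Corollary 6.1.** *Let $f$ be bounded and $C^2$.*

(i) *Suppose that $n=1$ and $k\ge3$, or that $2k>3n+3$. Then there are grids with at most $M$ steps on which the error is $O_{\mathbb P}(r_M)$.*

(ii) *If $n\ge k-1$, the error on the power grids with $\gamma>2$ is $O_{\mathbb P}(1/M)$.*

(iii) *Let $n=1$, $k\ge3$, $b=0$ and $f\equiv0$. Along a sequence of grids, $\hat Z_M\to Z_T^\circ$ in probability from both $z_0$ and $z_0+w$ if and only if $D+\varepsilon\to0$.*

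*Proof.* (i) Take $\varepsilon=TM^{-2}$ if $(n,k)=(1,3)$, and $\varepsilon=Tr_M^2$ otherwise. Let $J=\lfloor(M-1)/2\rfloor$. Divide the range $\tau\in[\varepsilon,T]$ into $J$ intervals of equal measure for $d\tau/\tau$, and also into $J$ intervals of equal measure for $\tau^{-\nu}d\tau$. Use the common refinement, followed by one last step of length $\varepsilon$.

Then $\rho_*=\max_j\rho_j=O(M^{-1}\log M)$ and $\sum_j\rho_j^2\to0$. The last two terms of $\Delta$ add up to at most $3\sqrt T\rho_*$, which is $O(r_M)$ in the stated cases. Moreover $\delta_j\tau_{j+1}^{-\nu}\le CL/M$, with $L$ as in the proof of Theorem 5.1. Hence $D\le CM^{-n}L^{n+1}=O(r_M)$.

(ii) Here $D=0$ and $\sqrt\varepsilon=O(M^{-\gamma/2})$. Since $\gamma>2$,
$$
\sum_j\rho_j^2\sqrt{\tau_j}\le CM^{-\gamma/2}\sum_{i\le M}i^{\gamma/2-2}=O(M^{-1}),\qquad
\sum_j\rho_j^2\delta_j\le CM^{-\gamma}\sum_{i\le M}i^{\gamma-3}=O(M^{-2}).
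$$

(iii) Necessity follows from Theorem 5.1. For sufficiency, note that $\sum_j\rho_j^2\le T^{k-3}D$. So $D+\varepsilon\to0$ implies the hypotheses of Theorem 6.1. $\square$

For the models of Theorem 5.1, the best Euler rate is thus $(\log M)^2/M$ for $k=3$, $M^{-1/3}$ for $k=4$, $M^{-1/5}$ for $k=5$, and so on. Replacing $I+\delta B$ by $e^{\delta B}$ gives the rate $1/M$ for every $k$.

## 7. Consequences for filtering

Let $f\equiv0$, and let the initial state be known. All second-stage weights in [9, Algorithm 1] then equal one. After the first observation, the particles are independent copies of $\hat Z_M$ with $n=1$. The estimate of $p(u_2\mid u_1)$ is the average over these particles of the guiding function for the second bearing.

**Corollary 7.1.** *Let $k=3$ and $f\equiv0$, with known initial state, and use a power grid. Let first $M$ and then the number of particles tend to infinity.*

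(i) *For almost every first bearing, the particle approximation converges to a law different from the filtering distribution.*

(ii) *Let $b=0$ and $z_0=0$, and let the same bearing be observed at times $1$ and $2$. The ratio of the estimated likelihood to the true likelihood tends to*
$$
\Big(\frac{191}{51+60\lambda+80\lambda^2}\Big)^{(p-1)/2}<\frac14 .
$$

*Proof.* By Theorem 4.1(ii), the limiting law is that of $Z_T^\circ$ with $A$ replaced by $\lambda A$. Since $A\neq0$ and $\lambda>1$, we have $\mathbb Ee^{-\lambda\|A\|}<\mathbb Ee^{-\|A\|}$. This proves (i).

In (ii), rotational symmetry shows that there are no exceptional bearings. The first likelihood factor is computed exactly. In each direction across the ray, the unconditioned position, velocity and acceleration at time $1$ have covariance
$$
\begin{pmatrix}1/20&1/8&1/6\\1/8&1/3&1/2\\1/6&1/2&1\end{pmatrix}.
$$
Given that the position is zero, the velocity and acceleration have variances $1/48$ and $4/9$ and covariance $1/12$. They are independent of the radial part, which the scheme reproduces correctly.

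In the limit, each coordinate of $\Pi m$ for the second interval is therefore centred normal with variance $1/48+\lambda/12+\lambda^2/9$. Averaging $g$ in (3), with $\sigma^2=1/20$, gives a constant times $(51+60\lambda+80\lambda^2)^{(1-p)/2}$. The true value corresponds to $\lambda=1$. The inequality follows from $\lambda\ge6$. $\square$

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Since $e_1^\top\hat B^i=e_1^\top N^i$ for $i<k$, we have $\hat c(\tau)^\top=e_1^\top e^{\tau N}+\tau^k\psi(\tau)^\top$ with $\psi$ entire. It follows that
$$
\frac{\hat c_k(\tau)}{\sigma^2}=(2k-1)(k-1)!\,\tau^{-k}\big(1+\tau\psi_0(\tau)\big),\qquad
\Pi m=\frac{\tau^{k-1}}{(k-1)!}\,s+\tau^k\psi(\tau)^\top\Pi z ,
$$
with $\psi_0$ smooth on $[0,T]$. Both $\psi$ and $\psi_0$ vanish if $b=0$. Now (3) gives (4).

Integration by parts gives $\mathcal M_1=\mu\mathcal M_0+\sigma^2\varphi(0;\mu,\sigma^2)$, and $\mathcal M_i=\mu\mathcal M_{i-1}+(i-1)\sigma^2\mathcal M_{i-2}$ for $i\ge2$. So $\mathcal M_{p-1}\ge\mu\mathcal M_{p-2}$, which gives the bound on $u^\top\Gamma$.

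Finally, $\mathcal M_i$ is a polynomial in $(\mu,\sigma^2)$ minus $\int_{-\infty}^0R^i\varphi(R;\mu,\sigma^2)\,dR$. This integral and all its derivatives tend to zero as $\sigma\to0$, locally uniformly in $\mu>0$. The functions $\mu$ and $\sigma^2$ are smooth in $(t,z)$, and $\mu(T,z)=u^\top z^{(1)}$. Hence $\mathcal M_i$ is smooth and positive on $\mathcal O$. $\square$

### A.2. Proof of Lemma 3.2

By (5), $ds_t=(-k/\tau+\alpha)s_t\,dt+F^0_t\,dt+\Pi\,dW_t$, where $F^0_t=\Pi\big(f+(b+\beta)^\top Z_t^\circ\big)$ is bounded along each path. The fundamental solution of the homogeneous equation lies between $c\tau^k$ and $C\tau^k$.

By variation of constants, the initial value and $F^0$ contribute at most $C_\omega\tau^k(1+\int_\tau^Tr^{-k}dr)\le C_\omega\tau$. The noise contributes a Gaussian term $\zeta_t$ with
$$
\mathbb E\|\zeta_t\|^2\le C\tau^{2k}\int_\tau^Tr^{-2k}dr\le C\tau .
$$
For the almost sure limit, put $\tilde s_t=s_t-\Pi(W_t-W_T)$. Since $W$ is Hölder continuous of order $1/3$, we have $\tilde s_t'=(-k/\tau+\alpha)\tilde s_t+O(\tau^{-2/3})$ along each path. Variation of constants gives $\tilde s_t=O(\tau^{1/3})$. $\square$

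### A.3. Proof of Theorem 6.1

Put $\xi_t=(s_t,Z_t^\circ)$ and $\hat\xi_j=(s(t_j,\hat Z_j),\hat Z_j)$ for $j<M$. Write (5) as
$$
d\xi_t=\Lambda(t,\xi_t)\,dt+\Sigma\,dW_t,\qquad \Lambda(t,\xi)=K\xi/\tau+\bar F(t,\xi),
$$
where
$$
K(s,z)=(-ks,\,-(2k-1)qs),\qquad \bar F=(\Pi F,\,Nz+qF),\qquad \Sigma v=(\Pi v,\,qv).
$$
By Lemma 3.1, $\bar F$ is $C^2$ wherever $(t,z)\in\mathcal O$. By Lemma 3.2, and since $u^\top X_T^\circ>0$, the graph of $\xi$ on $[0,T]$ is almost surely a compact subset of this relatively open set. So there is a random $a>0$ such that $\bar F$ and its first two derivatives are bounded on $\{(t,\xi):\|\xi-\xi_t\|\le a\}$. By hypothesis, $\tau_{j+1}\ge c\tau_j$ for $j\le M-2$.

*Step 1: the scheme.* Let $d_j$ be the $j$th term of $D$, with $d_j=0$ if $k\le n+1$. Use Lemma 3.3 and the expansion $(1-\rho)^{1-k}=1+(k-1)\rho+O(\rho^2)$. For $j\le M-2$ this gives
$$
\hat\xi_{j+1}=\hat\xi_j+\delta_j\Lambda(t_j,\hat\xi_j)+\Sigma\Delta W_j
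+O\big(\rho_j^2\|s(t_j,\hat Z_j)\|+(\rho_j\delta_j+d_j)\|\hat Z_j\|\big).
$$

*Step 2: the process.* We have $\xi_{t_{j+1}}=\xi_{t_j}+\delta_j\Lambda(t_j,\xi_{t_j})+\Sigma\Delta W_j+\ell_j$, where
$$
\ell_j=\int_{t_j}^{t_{j+1}}(t_{j+1}-t)\,d\Lambda(t,\xi_t).
$$
Note that $K\xi$ depends only on $s$. By Itô's formula, $\Lambda(t,\xi_t)$ has drift bounded by $C_\omega(\|s_t\|/\tau^2+1/\tau)$ and diffusion coefficient bounded by $C_\omega/\tau$.

By Lemma 3.2, the drift parts of the $\ell_j$ have total norm $O_{\mathbb P}(\sum_j\rho_j^2\sqrt{\tau_j})$. The remaining parts are the increments of a continuous local martingale with quadratic variation at most $C_\omega\sum_j\rho_j^2\delta_j$. Stopping and Doob's inequality give
$$
\max_{j\le M-1}\Big\|\sum_{i<j}\ell_i\Big\|=O_{\mathbb P}(\Delta).
$$

*Step 3: stability.* Suppose that $x_0=0$ and $x_{j+1}=a_jx_j+v_j$ with $a_j\in[0,1]$, and put $V_j=\sum_{i<j}v_i$. Then
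$$
x_{j+1}-V_{j+1}=a_j(x_j-V_j)-(1-a_j)V_j,
$$
so $\|x_j\|\le2\max_{i\le j}\|V_i\|$. Since $K^2=-kK$, the matrix $K$ is diagonalisable with eigenvalues $0$ and $-k$. The same bound therefore holds, with another constant, when $a_j$ is replaced by $e^{\rho_jK}$.

Let $\epsilon_j=\hat\xi_j-\xi_{t_j}$. As long as $\|\epsilon_j\|\le a$, Steps 1 and 2 give $\epsilon_{j+1}=e^{\rho_jK}\epsilon_j+v_j-\ell_j$, with
$$
\|v_j\|\le C_\omega\big[(\delta_j+\rho_j^2)\|\epsilon_j\|+\rho_j^2\|s_{t_j}\|+\rho_j^2\tau_j+d_j\big].
$$
By Lemma 3.2, the last three terms sum to $O_{\mathbb P}(\Delta)$. The sum $\sum_j(\delta_j+\rho_j^2)$ is bounded. The stability bound and the discrete Gronwall inequality give $\max_j\|\epsilon_j\|=O_{\mathbb P}(\Delta)$, up to and including the first index $j\le M-1$ at which $\|\epsilon_j\|>a$. Since $\Delta\to0$, with probability tending to one there is no such index.

*Step 4: the last step.* By Step 3 and Lemma 3.2, $s(t_{M-1},\hat Z_{M-1})=O_{\mathbb P}(\Delta)$. Hence
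$$
\hat Z_M-\hat Z_{M-1}=-(2k-1)\,q\,s(t_{M-1},\hat Z_{M-1})+q\,\Delta W_{M-1}+O_{\mathbb P}(\varepsilon)=O_{\mathbb P}(\Delta).
$$
By (5), the process $Z^\circ_t-\frac{2k-1}kqs_t$ has pathwise bounded drift and a constant diffusion coefficient. With Lemma 3.2, this gives $Z_T^\circ-Z^\circ_{T-\varepsilon}=O_{\mathbb P}(\sqrt\varepsilon)$, which completes the proof. $\square$
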